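# A Direct Proof of the Reduction Theorem for Hartley Proper Efficiency in Nonconvex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Kim and Sach characterized Hartley proper efficiency by a scalar problem with a distance penalty, for an arbitrary objective map with values in a Euclidean space ordered by a closed convex pointed cone. Their proof relies on a minimax theorem and on the equivalence of Benson and Hartley proper efficiency. We prove the full theorem without either result. The point of least norm in a translate of the ordering cone supplies the functional required by Hartley's definition, and a single inequality bounds the trade-off by an explicit constant.

**Key words:** Exact penalty, Hartley proper efficiency, Nearest point, Nonconvex program, Vector optimization

## 1. Introduction

Geoffrion [5] called an efficient point proper when the trade-offs between the objectives are bounded there, and Hartley [9] carried this idea over to orders defined by cones. The survey [7] compares these notions with others, including that of Benson [1]. Benson and Morin [2] related Geoffrion's notion to the stability of a scalar program in the convex case, and Huang and Yang [10] obtained stability and exact penalty characterizations without convexity. For Hartley's notion, the corresponding result is the reduction theorem of Lee, Kim and Sach [12, Theorem 2.1]. It is the central result of [12]: Theorems 2.2 and 2.3 of that paper, and the sufficient conditions in its Theorems 2.5 and 5.1, are deduced from it.

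The proof in [12] first applies a minimax theorem to obtain a dual formula for the penalty term. For sufficiency, which is the harder half, it passes to a closed conic hull and verifies Benson proper efficiency. It then quotes from [7] the equivalence of Benson's and Hartley's notions, so the bound on the trade-offs comes from that quoted theorem.

Several other works are close to the subject. For the nonnegative orthant, Zamani and Soleimani-damaneh [16, Theorem 3.1] give a general sufficiency theorem for scalarizations, proved with a nonsmooth mean value theorem and, again, Benson's definition. Hartley proper efficiency is described by dilating cones in [8, 13]; see also [4, Theorem 3.5]. Zaffaroni [15] characterizes the super efficiency of Borwein and Zhuang [3] by the growth of a distance function. Ginchev, Guerraggio and Rocca [6] express proper efficiency defined through the oriented distance in terms of trade-offs.

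In this paper we prove the reduction theorem directly from the definitions, under its original assumptions. The proof, given in Section 2, needs only the Cauchy–Schwarz inequality, compactness, and the first-order condition at a nearest point. It uses no dual formula for the distance, no conic hull and no second notion of proper efficiency. Its tools are classical and are credited in Remark 2.1; our contribution is the short route from the penalty condition to Hartley's definition. Section 3, which the proof does not need, records what the same argument says about Hartley constants.

## 2. The Reduction Theorem: A Direct Proof

Vectors are columns, $a^\tau b$ is the inner product of $a,b\in\mathbb R^s$, and $\|\cdot\|$ is the Euclidean norm. We write $S$ for the unit sphere of $\mathbb R^s$ and $\rho(0,A)=\inf_{z\in A}\|z\|$. Throughout, $D\subset\mathbb R^s$ is a closed convex pointed cone, possibly with empty interior, and

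$$D^+=\{\zeta\in\mathbb R^s:\zeta^\tau d\geqslant 0\ \ \forall d\in D\},\qquad D^{+i}=\{\zeta\in\mathbb R^s:\zeta^\tau d>0\ \ \forall d\in D\setminus\{0\}\}.$$

Given any map $f:\mathbb R^n\to\mathbb R^s$ and any nonempty set $Q\subset\mathbb R^n$, we study the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in Q. \tag{P}$$

Fix $x_0\in Q$ and put $Y=f(Q)-f(x_0)$. The point $x_0$ is *$D$-efficient* if no nonzero element of $Y$ lies in $-D$. It is *Hartley properly efficient* if, in addition, some $M>0$ has the following property: whenever $y\in Y$, $\xi\in D^+\cap S$ and $\xi^\tau y<0$, there is $\eta\in D^+\cap S$ with

$$\eta^\tau y>0\quad\text{and}\quad -\xi^\tau y\leqslant M\,\eta^\tau y. \tag{2.1}$$

Such numbers $M$ are the *Hartley constants* at $x_0$, and they form the set $H(x_0)$.

For $M>0$ and $\zeta\in D^+$, the scalar function of [12] is

$$\bar f(x)=\zeta^\tau(f(x)-f(x_0))+M\|\zeta\|\,\rho(0,f(x)-f(x_0)+D).$$

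Since $\bar f(x_0)=0$, the condition $\min_{x\in Q}\bar f(x)=\bar f(x_0)=0$ says exactly that

$$-\zeta^\tau y\leqslant M\|\zeta\|\,\rho(0,y+D)\qquad\text{for all } y\in Y. \tag{2.2}$$

Before stating the theorem we recall an elementary fact. A nonempty closed convex set $A\subset\mathbb R^s$ has a point $p$ of least norm, and

$$p^\tau(z-p)\geqslant 0\qquad\text{for all } z\in A. \tag{2.3}$$

Indeed, $p$ exists by compactness, and the function $t\mapsto\|p+t(z-p)\|^2$ on $[0,1]$ is least at $t=0$, so its derivative there is nonnegative.

**THEOREM 2.1** (Lee, Kim and Sach [12, Theorem 2.1]).

(i) *If $x_0$ is a Hartley properly efficient point of* (P) *and $M\in H(x_0)$, then* (2.2) *holds for every $\zeta\in D^+$.*

(ii) *If* (2.2) *holds for some $M>0$ and some $\zeta\in D^{+i}$, then $x_0$ is a Hartley properly efficient point of* (P).

*Proof.* (i) *Necessity.* Let $\zeta\in D^+$ and $y\in Y$. We may assume $\zeta^\tau y<0$, since otherwise the inequality in (2.2) is trivial. Take $\eta$ as in (2.1) for $\xi=\zeta/\|\zeta\|$. For every $d\in D$,

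$$-\xi^\tau y\leqslant M\eta^\tau y\leqslant M\eta^\tau(y+d)\leqslant M\|y+d\|.$$

Taking the infimum over $d$ and multiplying by $\|\zeta\|$ gives (2.2).

(ii) *Sufficiency.* The function $d\mapsto\zeta^\tau d$ is positive on the compact set $D\cap S$, so there is $c>0$ such that

$$c\|d\|\leqslant\zeta^\tau d\qquad\text{for all } d\in D. \tag{2.4}$$

Put $K=1+(1+M)\|\zeta\|/c$.

Let $y\in Y\setminus\{0\}$, and let $p$ be the point of least norm in $y+D$. Applying (2.3) first to $z=p+d$ with $d\in D$, and then to $z=y$, we get

$$p\in D^+,\qquad p^\tau y\geqslant\|p\|^2. \tag{2.5}$$

Since $p-y\in D$ and $\|p\|=\rho(0,y+D)$, conditions (2.4) and (2.2) give

$$c\|p-y\|\leqslant\zeta^\tau p-\zeta^\tau y\leqslant(1+M)\|\zeta\|\,\|p\|. \tag{2.6}$$

Hence $\|y\|\leqslant\|p\|+\|p-y\|\leqslant K\|p\|$, and in particular $p\neq0$. By (2.5), the vector $\eta=p/\|p\|$ lies in $D^+\cap S$ and satisfies

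$$0<\|y\|\leqslant K\|p\|\leqslant K\,\eta^\tau y. \tag{2.7}$$

As $\eta\in D^+$ and $\eta^\tau y>0$, we have $y\notin-D$. Thus $x_0$ is $D$-efficient. Moreover, $-\xi^\tau y\leqslant\|y\|\leqslant K\eta^\tau y$ for every $\xi\in S$, so (2.1) holds with $K$ in place of $M$. Since $K$ does not depend on $y$, it is a Hartley constant. □

**REMARK 2.1.** Relations (2.5) are part of Moreau's decomposition [14] of $y$ along the mutually polar cones $D^+$ and $-D$. Inequality (2.4) is the familiar enclosure of $D$ in a Bishop–Phelps cone, which also underlies the scalarizations of [4, 11]. The intermediate estimate $\|y\|\leqslant K\rho(0,y+D)$ is the distance form of super efficiency [3, 15], and it is known that super efficient points are Hartley properly efficient (see [8] and [4, Section 2]). None of these results is invoked above. The estimate comes from (2.6), and the same point $p$ turns it into Hartley's condition.

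## 3. Further Characterizations and Estimates for Hartley Constants

We first check the standard fact that $D^{+i}$ contains a nonzero vector. This is clear if $D=\{0\}$. Otherwise the convex hull $A$ of $D\cap S$ is nonempty and compact, and $0\notin A$ because $D$ is pointed. By (2.3), the point $\zeta$ of least norm in $A$ satisfies $\zeta^\tau z\geqslant\|\zeta\|^2>0$ for all $z\in D\cap S$, so $\zeta\in D^{+i}$.

In particular $D^+\cap S\neq\emptyset$, and we can define

$$t(y)=\min_{\xi\in D^+\cap S}\xi^\tau y.$$

The equivalences in the next corollary are [12, Theorem 2.2].

**COROLLARY 3.1.** *The following conditions are equivalent:*

(a) *$x_0$ is a Hartley properly efficient point of* (P).

(b) *Condition* (2.2) *holds for some $M>0$ and some $\zeta\in D^{+i}$.*

(c) *For some $M>0$,*

$$t(y)+M\rho(0,y+D)\geqslant0\qquad\text{for all } y\in Y. \tag{3.1}$$

*When they hold, $H(x_0)$ is exactly the set of numbers $M>0$ satisfying* (3.1).

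*Proof.* For fixed $M$, condition (3.1) says that (2.2) holds for all $\zeta\in D^+$. Thus every $M\in H(x_0)$ satisfies (3.1) by Theorem 2.1(i), and (a) ⇒ (c). Next, (c) ⇒ (b) because $D^{+i}\neq\emptyset$, and (b) ⇒ (a) is Theorem 2.1(ii).

Finally, let $M>0$ satisfy (3.1), and let $y\in Y$ and $\xi\in D^+\cap S$ be such that $\xi^\tau y<0$. The point $p$ of least norm in $y+D$ satisfies (2.5), and $0<-\xi^\tau y\leqslant M\|p\|$ by (3.1). Hence $\eta=p/\|p\|$ satisfies (2.1), and $M\in H(x_0)$. □

**REMARK 3.1.** Let $x_0$ be Hartley properly efficient and not ideal, that is, $Y\not\subset D$. In [12, Corollary 2.2] the number

$$q(x_0)=\sup_{y\in Y\setminus\{0\}}\frac{-t(y)}{\rho(0,y+D)}$$

is shown to be a positive lower bound for $H(x_0)$. Corollary 3.1 shows that in fact $H(x_0)=[q(x_0),+\infty)$.

The constant $K$ in the proof of Theorem 2.1 was chosen for brevity. Orthogonality gives a smaller one.

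**COROLLARY 3.2.** *Let $M>0$, $\zeta\in S$ and $c\in(0,1]$ satisfy* (2.2) *and* (2.4). *Put $\sigma=\sqrt{1-c^2}$ and $k=(M+\sigma)/c$. Then $\sqrt{1+k^2}\in H(x_0)$.*

*Proof.* By (2.4), $\zeta\in D^{+i}$. Take $y\neq0$ and $p\neq0$ as in the proof of Theorem 2.1(ii), and put $d=p-y\in D$. The two relations in (2.5) give $p^\tau d\geqslant0$ and $p^\tau d\leqslant0$, so $p^\tau d=0$.

We claim that $\|d\|\leqslant k\|p\|$. This is trivial if $d=0$. Otherwise $p/\|p\|$ and $d/\|d\|$ are orthonormal and $\zeta^\tau d/\|d\|\geqslant c$, so Bessel's inequality gives $\zeta^\tau p\leqslant\sigma\|p\|$. Then (2.6) improves to $c\|d\|\leqslant(\sigma+M)\|p\|$, as claimed.

Therefore $\|y\|^2=\|p\|^2+\|d\|^2\leqslant(1+k^2)\|p\|^2$. So (2.7) holds with $\sqrt{1+k^2}$ in place of $K$, and we conclude as before. □

The following example shows that no smaller constant depending only on $M$ and $c$ is valid for all problems and all closed convex pointed cones.

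**EXAMPLE 3.1.** Let $M>0$ and $c\in(0,1]$, and define $\sigma$ and $k$ as above. Let $f$ be the identity map of $\mathbb R^2$, and take

$$D=[0,+\infty)\times\{0\},\qquad \zeta=(c,\sigma)^\tau,\qquad y=(-k,1)^\tau,\qquad Q=\{0,y\},\qquad x_0=0.$$

Condition (2.4) is clear, and (2.2) holds because $-\zeta^\tau y=M$ and $\rho(0,y+D)=1$. Here $D^+=[0,+\infty)\times\mathbb R$, so $\eta^\tau y\leqslant1$ for all $\eta\in D^+\cap S$. On the other hand, $\xi=-y/\|y\|$ lies in $D^+\cap S$ and $-\xi^\tau y=\sqrt{1+k^2}$. Hence every Hartley constant at $x_0$ is at least $\sqrt{1+k^2}$.
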